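\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\sroot}[1]{\left\lfloor#1\right\rceil^{1/2}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of non-autonomous fixed-time leader-follower consensus for second-order multi-agent systems, with explicit horizon conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a corrected form of the main theorem of Trujillo et al.\ on fixed-time consensus tracking for double integrators with bounded disturbances and bounded leader input. Their protocol combines a distributed observer and a sliding-mode controller, both with time-varying gains. We treat the observer by a discrete maximum principle, the controller by monotonicity, and the gains through their integrals. The theorem was printed for arbitrary positive horizon parameters and is false in that generality. After correcting a sign, we prove its Upper Bounds of the Settling Time (\textit{UBST}) under explicit forms of what the original argument assumes tacitly: the horizons are long enough and, during the last part of the controller horizon, the observer has converged and the switching term dominates the disturbance. Without these conditions, we prove fixed-time convergence with later bounds. The proof applies to every fixed directed graph rooted at the leader.
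\end{abstract}

\section{Introduction}

In a Multi-Agent System (MAS), consensus protocols produce agreement from exchanges between neighbors \cite{OM}. In the leader-follower problem, the agents must agree on the state of a leader that only some of them can measure. A common solution has each follower estimate that state and then track its estimate \cite{Zuo,Ni}.

Finite-time stability \cite{Haimo,BB} makes the agreement exact, and fixed-time stability \cite{Polyakov} makes the deadline independent of the initial state. The least \textit{UBST} of the basic scalar fixed-time system was computed in \cite{Enh} and used there to tune a second-order controller of the type introduced in \cite{Polyakov}. First-order consensus protocols followed in \cite{Cons}. Deadlines can also be imposed by time-varying gains. These diverge in \cite{Song}, whereas \cite{GG} keeps them bounded by applying them to a controller that is already fixed-time.

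Trujillo et al.\ \cite{T} combined these ideas for second-order MAS. The proof of their main result \cite[Theorem 5]{T} has three layers. The autonomous observer is analyzed, as in \cite{Cons}, with a quadratic form, a Jensen-type inequality and comparisons of norms. The autonomous controller is analyzed, as in \cite{Enh}, by differentiating a sliding variable that contains a square root; the resulting expression is singular along a curve. Finally, three changes of time scale, as in \cite{GG}, transfer these results to the non-autonomous protocol. We know of no other proof of that theorem.

In this paper, each layer is replaced by one observation.
\begin{itemize}
\item In a suitably weighted maximum norm, the agent with the largest estimation error measures a disagreement at least as large as that norm. Only this agent needs to be examined.
\item The quantity under the square root moves in the same direction as the rest of the sliding variable. The root can therefore be discarded, and its derivative is never computed.
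\item The integral of each time-varying gain over its window equals its horizon parameter. The whole analysis can thus stay in the original time.
\end{itemize}
One scalar lemma, applied four times, then gives the theorem. No result of \cite{T,Enh,Cons,GG} is assumed.

The tools are classical. The scalar lemma is the separation of variables of \cite{Haimo,BB} with a time-dependent coefficient. Weighted maximum norms come from the theory of M-matrices and monotone systems \cite{BP,FBJ}. An unweighted max--min function appears in \cite[Theorem 4]{Cons}, without an explicit settling time. The velocity scaling and the cancellation that we use under the root are those of \cite{GG,T}. Our contribution is the shorter argument. It also extends this protocol to directed graphs, which \cite{T} left as future work; a different protocol for such graphs is given in \cite{Ni}.

The printed statement of \cite[Theorem 5]{T} cannot be proved as it stands. It contains a sign misprint and omits conditions that its proof uses, and that proof loses a factor $\sqrt2$ in the sliding dynamics. Apart from the sign, we keep the protocol and both \textit{UBST} formulas, and we make the omitted conditions explicit. Remark~\ref{rem:compare} gives the comparison.

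Section~\ref{sec:prelim} contains two elementary lemmas, and Section~\ref{sec:problem} describes the problem. Section~\ref{sec:general} treats the observer and the controller with general gains. Section~\ref{sec:main} deduces the main theorem. Section~\ref{sec:examples} gives counterexamples to the unrestricted statement, and Section~\ref{sec:concl} concludes. The Appendix excludes finite escape times, a point not addressed in \cite{T}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory}

Follower $i\in\{1,\dots,N\}$ receives information from follower $j$ with weight $a_{ij}\ge0$, and from the leader with weight $b_i\ge0$. The communication matrix $\M$ is given by
\[
(\M z)_i=\sum_{j}a_{ij}(z_i-z_j)+b_iz_i .
\]
Throughout, the graph is \emph{rooted at the leader}: for every $i$ there is a chain $i=i_0,\dots,i_m$ with all $a_{i_li_{l+1}}>0$ and $b_{i_m}>0$. Inequalities between vectors are entrywise.

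\begin{lemma}\label{lem:graph}
The matrix $\M$ is invertible and $h=\M^{-1}\mathbf 1$ has positive entries. The norm $\|z\|_h=\max_j|z_j|/h_j$ satisfies
\begin{equation}\label{eq:max}
z_i=h_i\|z\|_h\quad\Longrightarrow\quad(\M z)_i\ge\|z\|_h .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\M z\ge0$ and that $z$ has a negative minimum $z_i$. All terms of $(\M z)_i$ are nonpositive, so they all vanish. Thus $b_i=0$, and $z_j=z_i$ whenever $a_{ij}>0$. Repeating this along a chain to the leader gives a contradiction. Hence $\M z\ge0$ implies $z\ge0$. Applied to $\pm z$, this shows that $\M$ is injective; it also gives $h\ge0$.

If $y\ge0$ and $y_i=0$, then $(\M y)_i\le0$. Taking $y=h$ excludes $h_i=0$. Taking $y=\|z\|_h\,h-z$ gives \eqref{eq:max}.
\end{proof}

\subsection{On fixed-time convergence}

A \emph{solution} is a locally absolutely continuous function that satisfies the equations almost everywhere (a.e.), where $\sign(0)$ may take any value in $[-1,1]$. This includes Filippov solutions \cite{Filippov}. Our statements concern every solution, so uniqueness is not needed. We write $\sroot{r}=|r|^{1/2}\sign(r)$.

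\begin{definition}
A system with initial time $t_0$ is \emph{fixed-time stable with UBST} $T$ if its origin is Lyapunov stable and all its solutions vanish for $t\ge T$.
\end{definition}

\begin{lemma}\label{lem:scalar}
Let $I$ be an interval with left endpoint $a$, and let $\varrho\ge0$ be measurable. Let $\phi$ be continuous and positive on $(0,\infty)$, with $\theta=\int_0^\infty dr/\phi(r)<\infty$. Let $y:I\to[0,\infty)$ be continuous. Suppose that, on every interval where $y>0$, the function $y$ is nonincreasing and
\[
\dot y\le-\varrho\,\phi(y)\quad\text{a.e.}
\]
Then $y$ is nonincreasing on $I$, and $y(t)=0$ at every $t\in I$ with $\int_a^t\varrho\ge\theta$.
\end{lemma}

For locally absolutely continuous $y$, the assumed monotonicity follows from the inequality.

\begin{proof}
Since $y$ is continuous and cannot increase while positive, it is nonincreasing. Let $y(t)>0$ and put $F(r)=\int_0^rd\xi/\phi(\xi)$. For $s<t$ in $I$, the function $Y=F(y)$ is nonincreasing on $[s,t]$, with $\dot Y\le-\varrho$ a.e. Every nonincreasing function satisfies $Y(t)-Y(s)\le\int_s^t\dot Y$. Therefore $\int_s^t\varrho\le\theta-F(y(t))$, and letting $s\downarrow a$ gives $\int_a^t\varrho<\theta$.
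\end{proof}

The constants of the protocol come from an integral evaluated in \cite{Enh}. Let $\alpha,\beta,p,q,k>0$ with $kp<1<kq$, and put $m=(1-kp)/(q-p)\in(0,k)$. The substitution $s=(\beta/\alpha)r^{q-p}$ leads to Euler's integral $\int_0^\infty s^{m-1}(1+s)^{-k}ds$ and gives
\begin{equation}\label{eq:gamma}
\gamma(\alpha,\beta,p,q,k):=\int_0^\infty\frac{dr}{(\alpha r^p+\beta r^q)^k}
=\frac{\Gamma(m)\Gamma(k-m)}{\alpha^k\Gamma(k)(q-p)}\Big(\frac\alpha\beta\Big)^{m}.
\end{equation}

\section{Problem statement}\label{sec:problem}

For $t\ge t_0$, the leader and the followers obey
\[
\dot x_0=v_0,\quad \dot v_0=u_0,\qquad\qquad
\dot x_i=v_i,\quad \dot v_i=u_i+\Delta_i\quad(i=1,\dots,N).
\]
The signals $u_0$ and $\Delta_i$ are measurable, with $|u_0|\le u_0^{\max}$ and $|\Delta_i|\le\delta_i$. Follower $i$ keeps estimates $\hat x_i,\hat v_i$ of the leader state. Its observation and tracking errors are
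\[
\tilde x_i=\hat x_i-x_0,\quad \tilde v_i=\hat v_i-v_0,\qquad\qquad
e_{x,i}=x_i-\hat x_i,\quad e_{v,i}=v_i-\hat v_i .
\]
It can measure the disagreements
\begin{equation}\label{eq:e}
e_{1,i}=(\M\tilde x)_i=\sum_ja_{ij}(\hat x_i-\hat x_j)+b_i(\hat x_i-x_0),\qquad e_{2,i}=(\M\tilde v)_i .
\end{equation}
Consensus is \emph{achieved with UBST} $T$ if $(x_i,v_i)=(x_0,v_0)$ for all $i$ and all $t\ge T$, whatever the initial states and the admissible signals.

\begin{remark}
The disagreements are defined in \cite{T} with the opposite sign, which would make the observer diverge. The proofs there use the sign in \eqref{eq:e}.
\end{remark}

\section{Fixed-time leader-follower consensus using general gains}\label{sec:general}

The autonomous protocol of \cite{T} is the case in which all the gains $\varrho$ below equal $1$.

\subsection{Distributed fixed-time observer}

Let $f(r)=(\alpha r^p+\beta r^q)^k$, with parameters and constant $\gamma$ as in \eqref{eq:gamma}. The observer is
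\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat x}_i&=\hat v_i-\kappa_{i,x}\big[\varrho_2(t)f(|e_{1,i}|)+\zeta_x\big]\sign(e_{1,i}),\\
\dot{\hat v}_i&=-\kappa_{i,v}\big[\varrho_1(t)f(|e_{2,i}|)+\zeta_v\big]\sign(e_{2,i}),
\end{aligned}
\end{equation}
where $\kappa_{i,x},\kappa_{i,v}>0$, $\zeta_x\ge0$ and $\kappa_{i,v}\zeta_v\ge u_0^{\max}$ for all $i$. Define
\[
\theta_1=\gamma\max_i\frac{h_i}{\kappa_{i,v}},\qquad
\theta_2=\gamma\max_i\frac{h_i}{\kappa_{i,x}} .
\]

\begin{theorem}\label{thm:obs}
Let $\varrho_1,\varrho_2\ge0$ be locally integrable, and let $t_0<t_1<t_2$ satisfy $\int_{t_0}^{t_1}\varrho_1\ge\theta_1$ and $\int_{t_1}^{t_2}\varrho_2\ge\theta_2$. Then the dynamics of $(\tilde x,\tilde v)$ is fixed-time stable with UBST $t_2$.
\end{theorem}

\begin{proof}
The functions $V_1=\|\tilde v\|_h$ and $V_2=\|\tilde x\|_h$ are locally absolutely continuous. Fix a time at which their derivatives exist, the equations hold and $V_1>0$. Choose $i$ with $|\tilde v_i|=h_iV_1$, say $\tilde v_i>0$; the other sign is symmetric. The nonnegative function $h_iV_1-\tilde v_i$ vanishes at this time, and hence so does its derivative. By \eqref{eq:max}, $e_{2,i}\ge V_1>0$. Since $f$ is increasing,
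\[
\dot V_1=\frac{\dot{\tilde v}_i}{h_i}
\le\frac{-\kappa_{i,v}\varrho_1f(V_1)-\kappa_{i,v}\zeta_v+u_0^{\max}}{h_i}
\le-\varrho_1\frac{\gamma}{\theta_1}f(V_1).
\]
By Lemma~\ref{lem:scalar} and \eqref{eq:gamma}, $V_1$ is nonincreasing and vanishes for $t\ge t_1$.

The same argument for $\tilde x$, together with $|\tilde v_i|/h_i\le V_1$, gives
\[
\dot V_2\le V_1-\varrho_2\frac{\gamma}{\theta_2}f(V_2)\qquad\text{a.e.\ where }V_2>0 .
\]
Thus $V_2(t)\le V_2(t_0)+(t_1-t_0)V_1(t_0)$, which proves boundedness and Lyapunov stability. Lemma~\ref{lem:scalar} on $[t_1,\infty)$ gives $V_2=0$ for $t\ge t_2$.
\end{proof}

\subsection{Fixed-time tracking controller}

Let $\alpha_1,\beta_1,\alpha_2,\beta_2,p',q',k',\hat T_{c_1},\hat T_{c_2}>0$ with $k'p'<1<k'q'$. Put $\gamma_1=\gamma(\alpha_1,\beta_1,1,3,\frac12)$, $\gamma_2=\gamma(\alpha_2,\beta_2,p',q',k')$ and
\[
G(x)=\frac{\gamma_1^2}{\hat T_{c_1}^2}(\alpha_1x+\beta_1x^3),\qquad
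g(r)=\frac{\gamma_2}{\hat T_{c_2}}(\alpha_2r^{p'}+\beta_2r^{q'})^{k'} .
\]
The function $G$ is odd, with $G'>0$. By \eqref{eq:gamma},
\begin{equation}\label{eq:times}
\int_0^\infty\frac{dr}{g(r)}=\hat T_{c_2},\qquad
\int_0^\infty\frac{dr}{\sqrt{G(r)/2}}=\sqrt2\,\hat T_{c_1}.
\end{equation}
Denote the sum by $\theta_3=\sqrt2\,\hat T_{c_1}+\hat T_{c_2}$. In this notation, the controller of \cite{T} with gain $\varrho$ is
\begin{equation}\label{eq:u}
u_i=\varrho^2\,\upsilon(e_{x,i},e_{v,i}/\varrho)+(\dot\varrho/\varrho)\,e_{v,i},
\end{equation}
where
\[
\upsilon(x,w)=-\big[g(|\sigma|)+\tfrac12G'(x)+\zeta_i\big]\sign(\sigma),\qquad
\sigma=w+\sroot{P},\qquad P=w|w|+G(x).
\]
Here $\zeta_i\ge u_0^{\max}+\delta_i$ is a constant or a locally bounded measurable function of time.

\begin{theorem}\label{thm:ctrl}
Let $I$ be an interval with left endpoint $a$ on which $\tilde x_i=\tilde v_i=0$ and \eqref{eq:u} is applied. Let $\varrho$ be positive, locally absolutely continuous and integrable on bounded subsets of $I$, with
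\begin{equation}\label{eq:dom}
\varrho^2\zeta_i\ge u_0^{\max}+\delta_i\quad\text{a.e.}
\end{equation}
Then $e_{x,i}(t)=e_{v,i}(t)=0$ at every $t\in I$ with $\int_a^t\varrho\ge\theta_3$. Moreover, if both errors vanish at some time in $I$, they vanish at all later times in $I$.
\end{theorem}

\begin{proof}
Put $x=e_{x,i}$ and $w=e_{v,i}/\varrho$. Then
\[
\dot x=\varrho w,\qquad \dot w=\varrho\,\upsilon(x,w)+(\Delta_i-u_0)/\varrho .
\]
On an interval where $\sigma>0$, condition \eqref{eq:dom} gives $\dot w\le-\varrho\,[g(\sigma)+\frac12G'(x)]$, and therefore
\begin{equation}\label{eq:P}
\dot P=2|w|\dot w+\varrho\,G'(x)w\le\varrho\,G'(x)(w-|w|)\le0 .
\end{equation}
Both terms of $\sigma=w+\sroot{P}$ are thus nonincreasing, and $\dot\sigma\le\dot w\le-\varrho g(\sigma)$ a.e. The case $\sigma<0$ is symmetric, because $\sigma$ and $\upsilon$ are odd in $(x,w)$. By Lemma~\ref{lem:scalar} and \eqref{eq:times}, $|\sigma|$ is nonincreasing and vanishes from the time $s$ at which $\int_a^s\varrho=\hat T_{c_2}$.

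The equation $\sigma=0$ means $P=-w|w|$, that is,
\begin{equation}\label{eq:slide}
w=-\sroot{G(x)/2}.
\end{equation}
While it holds, $\frac{d}{dt}|x|=-\varrho\sqrt{G(|x|)/2}$ for $x\ne0$. By Lemma~\ref{lem:scalar} and \eqref{eq:times}, $|x|$ is then nonincreasing and vanishes once $\int_s^t\varrho\ge\sqrt2\,\hat T_{c_1}$. By \eqref{eq:slide}, so does $w$. Finally, if $x=w=0$ at some time, the two monotonicity statements keep first $\sigma$, and then $x$ and $w$, at zero.
\end{proof}

\section{Fixed-time leader-follower consensus with predefined \textit{UBST} using the non-autonomous protocol}\label{sec:main}

It remains to insert the particular gains of \cite{T}.

\begin{definition}
For $j=1,2,3$, let $T_{c_j}>0$, and let $\Phi_j$ be continuous and positive on $(0,\infty)$ with $\int_0^\infty\Phi_j=1$. Put $\eta_j(\tau)=\int_0^\tau\Phi_j$ and $\psi_j=T_{c_j}\eta_j$. The gain with starting time $s$ and \emph{horizon} $T\in(0,\infty)$ is
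\[
\hat\kappa_j(t;s,T)=
\begin{cases}
\big[T_{c_j}\Phi_j(\psi_j^{-1}(t-s))\big]^{-1},& s<t<s+\eta_j(T)T_{c_j},\\
1,&\text{otherwise.}
\end{cases}
\]
Since the controller differentiates its gain, $\Phi_3$ is taken locally absolutely continuous on $(0,\infty)$.
\end{definition}

The densities in \cite{T} are locally Lipschitz or nonincreasing, so they have this last property whenever they are differentiable. On its window, $\hat\kappa_j$ is the derivative of $\psi_j^{-1}(t-s)$. Hence
\begin{equation}\label{eq:int}
\int_{s+\psi_j(\tau)}^{s+\psi_j(T)}\hat\kappa_j(t;s,T)\,dt=T-\tau\qquad(0\le\tau\le T).
\end{equation}

Let $T_{c_3}=\hat T_{c_1}+\hat T_{c_2}$. Choose horizons $T_\alpha,T_\beta,T_\gamma>0$ and a starting time $T_o'\ge t_0$ for the controller. Set
\begin{gather*}
t_0'=t_0+\eta_1(T_\alpha)T_{c_1},\qquad
T_o=t_0'+\eta_2(T_\beta)T_{c_2},\qquad
\hat T=T_o'+\eta_3(T_\gamma)T_{c_3},\\
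\varrho_1=\hat\kappa_1(\,\cdot\,;t_0,T_\alpha),\qquad
\varrho_2=\hat\kappa_2(\,\cdot\,;t_0',T_\beta),\qquad
\varrho_3=\hat\kappa_3(\,\cdot\,;T_o',T_\gamma).
\end{gather*}
The \emph{non-autonomous protocol} consists of the observer \eqref{eq:obs} and the controller \eqref{eq:u}, with $\varrho=\varrho_3$ on $(T_o',\hat T)$ and $\varrho\equiv1$ from $\hat T$ on. Before $T_o'$, the input $u_i$ is any integrable function.

\begin{theorem}[Main theorem]\label{thm:main}
Consider the non-autonomous protocol on a graph rooted at the leader, with parameters as in Section~\ref{sec:general}.
\begin{enumerate}
\item[(i)] If $T_\alpha\ge\theta_1$ and $T_\beta\ge\theta_2$, the observation error is fixed-time stable with UBST $T_o$.
\item[(ii)] Suppose in addition that $T_\gamma\ge\tau_*+\theta_3$ for some $\tau_*\ge0$ such that $t_*=T_o'+\psi_3(\tau_*)$ satisfies
\begin{equation}\label{eq:star}
t_*\ge T_o,\qquad \varrho_3^2\zeta_i\ge u_0^{\max}+\delta_i\ \text{ on }(t_*,\hat T)\text{ for all }i.
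\end{equation}
Then consensus is achieved with UBST $\hat T$.
\item[(iii)] Without the conditions in (i) and (ii), both conclusions hold with $T_o$ replaced by $T_o^+=T_o+\theta_1+\theta_2$, and $\hat T$ replaced by $\max\{\hat T,T_o^+\}+\theta_3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Solutions do not escape in finite time, by Lemma~\ref{lem:escape} in the Appendix.

(i) By \eqref{eq:int}, $\int_{t_0}^{t_0'}\varrho_1=T_\alpha$ and $\int_{t_0'}^{T_o}\varrho_2=T_\beta$. Apply Theorem~\ref{thm:obs}.

(ii) By (i), the estimates are exact from $t_*$ on. By \eqref{eq:int}, $\int_{t_*}^{\hat T}\varrho_3=T_\gamma-\tau_*\ge\theta_3$. Apply Theorem~\ref{thm:ctrl} on $(t_*,\hat T]$, giving $\varrho_3$ its finite positive left limit at $\hat T$. This shows that the tracking errors vanish at $\hat T$. The same theorem on $[\hat T,\infty)$, with $\varrho\equiv1$, shows that they remain zero.

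(iii) The observer gains equal $1$ after $T_o$, so Theorem~\ref{thm:obs} applies with $t_1=T_o+\theta_1$ and $t_2=T_o^+$. Then apply Theorem~\ref{thm:ctrl} on $[\max\{\hat T,T_o^+\},\infty)$ with $\varrho\equiv1$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The bounds $T_o$ and $\hat T$ are those of \cite[Theorem 5]{T}, where the horizons are only required to be positive. The proof there needs each horizon to cover the settling time of the corresponding transformed system. Its available estimates for these times are $T_{c_1}$, $T_{c_2}$ and $\hat T_{c_1}+\hat T_{c_2}$.

For the observer, \cite{T} assumes an undirected graph and
\[
\kappa_{i,v}\ge\frac{N\gamma}{\lambda_{\min}(\M)T_{c_1}},\qquad
\kappa_{i,x}\ge\frac{N\gamma}{\lambda_{\min}(\M)T_{c_2}}.
\]
Then $\M$ is symmetric, diagonally dominant with nonnegative diagonal, and invertible, so it is positive definite. Hence $h_i\le\|h\|_2\le\sqrt N/\lambda_{\min}(\M)$, which gives $\theta_1\le T_{c_1}/\sqrt N$ and $\theta_2\le T_{c_2}/\sqrt N$. Thus (i) covers $T_\alpha\ge T_{c_1}$ and $T_\beta\ge T_{c_2}$, with a factor $\sqrt N$ to spare.

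For the controller, the estimate $\hat T_{c_1}+\hat T_{c_2}$ results from omitting the divisor $2$ in \eqref{eq:slide}. Restoring it gives $\theta_3$. To invoke the autonomous result, the original proof also needs exact estimates and \eqref{eq:dom} on the whole window. This is the case $\tau_*=0$ of (ii). For a single double integrator, corresponding horizon and disturbance conditions appear in \cite[Corollary 5]{GG}, where the sliding variable carries an additional factor $2$.
\end{remark}

\begin{remark}[Nonincreasing densities]
If $\Phi_3$ is nonincreasing, as in the simulations of \cite{T}, then \eqref{eq:star} imposes nothing further on $\zeta_i$. Indeed $\tau\Phi_3(\tau)\le1$, so $\varrho_3\ge1$ after $T_o'+\psi_3(T_{c_3})$. For the sequential start $T_o'=T_o$, one may therefore take $\tau_*=T_{c_3}$. For the simultaneous start $T_o'=t_0$ with $T_o<\hat T$, mentioned at the end of the proof in \cite{T}, one may take $\tau_*=\max\{T_{c_3},\psi_3^{-1}(T_o-t_0)\}$. In both cases, the only added hypotheses are lower bounds on the three horizons.
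\end{remark}

\section{Examples}\label{sec:examples}

The following examples show that the bounds $T_o$ and $\hat T$ can fail under the printed hypotheses of \cite{T}, even with the sign corrected. In all of them the leader rests at the origin and $u_0^{\max}=0$.

\begin{example}[Observer horizons]
Take $\zeta_v=0$ and $\kappa_{i,v}=\gamma h_i/T_{c_1}$, so that $\theta_1=T_{c_1}$. For $N=1$, this gain satisfies the hypotheses of \cite{T}. A solution is $\tilde v=r(t)h$, where $r\ge0$ and $\dot r=-\varrho_1(\gamma/\theta_1)f(r)$. By \eqref{eq:gamma}, if $\int_{t_0}^t\varrho_1<\theta_1$, then $r(t)>0$ for large $r(t_0)$. Thus $\theta_1$ is the exact threshold for the velocity estimate with these gains. Since
\[
\int_{t_0}^{T_o}\varrho_1=T_\alpha+\eta_2(T_\beta)T_{c_2},
\]
the time $T_o$ is not a \textit{UBST} when $T_\alpha$ and $T_\beta$ are small.
\end{example}

\begin{example}[Controller horizon]
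Take exact initial estimates, $\delta_i=0$ and $\Phi_3(\tau)=e^{-\tau}$. Let a follower have $\sigma=0$ and $x>0$ when its controller starts. It remains on $\sigma=0$, where $\dot x=-\varrho_3\sqrt{G(x)/2}$. If $T_\gamma<\sqrt2\,\hat T_{c_1}$, then \eqref{eq:times} and \eqref{eq:int} give $x(\hat T)>0$ for large initial $x$. In particular, even $T_\gamma=\hat T_{c_1}+\hat T_{c_2}$ fails when $\hat T_{c_2}<(\sqrt2-1)\hat T_{c_1}$.
\end{example}

\begin{example}[Disturbance]
Take $N=1$, exact initial estimates, $\zeta_1=\delta_1=1$ and any $T_\gamma$. Choose $\varepsilon>0$ with $\varepsilon^2(\frac12G'(0)+1)<1$, and a Lipschitz density $\Phi_3$ equal to $1/(\varepsilon T_{c_3})$ near $T_\gamma$. Just before $\hat T$ we have $\varrho_3=\varepsilon$, so $|u_1|<1$ while the errors are small. Let the follower rest at the origin until $\hat T-\nu$, when $\Delta_1$ switches from $0$ to $1$. For small $\nu>0$, we get $\dot v_1>0$ a.e.\ on $(\hat T-\nu,\hat T)$. Hence $v_1(\hat T)>0$.
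\end{example}

\section{Conclusions}\label{sec:concl}

The convergence of the protocol of \cite{T} reduces to four instances of one scalar inequality, for $\|\tilde v\|_h$, $\|\tilde x\|_h$, $|\sigma|$ and $|e_{x,i}|$. This gives the published \textit{UBST} formulas under the horizon and disturbance conditions of Theorem~\ref{thm:main}, and later bounds without them, on any fixed graph rooted at the leader. For the controller with $\tau_*=0$, the least horizon that always suffices lies between $\sqrt2\,\hat T_{c_1}$ and $\sqrt2\,\hat T_{c_1}+\hat T_{c_2}$. We have not determined it.

\section*{Appendix}

A measurable right-hand side that is locally bounded by an integrable function of time has local Filippov solutions, which can be continued while they remain bounded \cite[\S7]{Filippov}. This applies to the protocol at all times except possibly $T_o'$. It applies there too if $\Phi_3$ extends to a positive absolutely continuous function on $[0,T_\gamma]$. Otherwise, Theorem~\ref{thm:main} concerns every solution that continues past $T_o'$.

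\begin{lemma}\label{lem:escape}
No solution of the non-autonomous protocol escapes in finite time.
\end{lemma}

\begin{proof}
The observer does not depend on the follower states, and its errors are bounded by the proof of Theorem~\ref{thm:obs}. The followers cannot escape up to time $T_o'$. Consider a later bounded interval on whose closure the controller gain $\varrho$ is positive and absolutely continuous. With $x=e_{x,i}$ and $w=e_{v,i}/\varrho$,
\[
\dot x=\varrho w+d_1,\qquad \dot w=\varrho\,\upsilon(x,w)+d_2,
\]
where $d_1=\hat v_i-\dot{\hat x}_i$ and $d_2=(\Delta_i-\dot{\hat v}_i)/\varrho$ are integrable. Let $W=\max\{|P|,|G(x)|,w^2\}$. Almost everywhere on $\{W>0\}$, $\dot W$ equals the derivative of any entry that attains the maximum. The terms without $d_1,d_2$ contribute a nonpositive amount in each of the following cases.
\begin{itemize}
\item If $xw\ge0$, then $W=|P|$ and $\sigma$ has the sign of $P$, so the computation \eqref{eq:P} applies.
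\item If $xw<0$ and $|G(x)|\ge w^2$, then $W=|G(x)|$, and $\varrho w$ has the sign opposite to $x$.
\item If $xw<0$ and $|G(x)|<w^2$, then $W=w^2$ and $\sigma$ has the sign of $w$, so $w\upsilon\le0$.
\end{itemize}
Hence $\dot W\le G'(x)|d_1|+2|w||d_2|\le C(1+W)(|d_1|+|d_2|)$ a.e., with $C$ depending only on $G$. Gronwall's inequality bounds $W$, and therefore $x$ and $w$.
\end{proof}

\end{document}
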